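# Exponentially Many Learning Phases in Two-Layer Linear Networks with Spiked Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Steps in the training loss of a linear network are usually attributed to components of the data that are learned one at a time. With one spike in the input covariance, a two-layer network with scalar output learns in two phases. We ask how far this description extends. For a scalar output, we prove that $k$ spikes produce at most $k+1$ sharp steps in the vanishing-initialization dynamics. For a vector output, no polynomial bound holds. We construct a noiseless regression task with $p$ outputs and $3p^2$ inputs on which gradient flow from small Gaussian initialization makes $2^p-1$ arbitrarily sharp steps, separated by equally long and arbitrarily flat plateaus. Each output erases what the preceding outputs have learned and forces them to start again, so the network runs through the states of a binary counter.

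## 1 Introduction

Neural networks trained from small weights often alternate between plateaus and rapid improvement. Linear networks provide the standard explanation. When the inputs are whitened, each improvement is the acquisition of one singular direction of the target, so the rank of the target bounds the number of phases.

Anisotropic inputs supply a second source of phases. Watanabe, Karakida and Teramae (2026a) studied a two-layer linear network with scalar output whose input covariance has one spike. They reduced the dynamics to two variables and found two phases, although the target has rank one. They proposed multiple spikes as a next problem. Their analysis suggests that each additional spike contributes one phase. Combined with the rank-based picture, it suggests about $p(k+1)$ phases for $p$ outputs and $k$ spikes.

We show that the first extrapolation is a valid upper bound and that the second fails exponentially. Our contributions are the following:

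- For a scalar output, the reduced dynamics have at most $k+1$ sharp steps, whatever the magnitudes and alignments of the spikes (Theorem 3.1).
- With $p$ outputs and fewer than $3p^2$ spikes, the total training loss can have $2^p-1$ sharp steps. The initialization is Gaussian, any width $m\ge p$ is allowed, and one task works for all sufficiently small initialization scales (Theorem 3.2).
- We identify the mechanism: one additional output can return an entire network to a neighborhood of its starting state at a prescribed time (Section 4).

### 1.1 Related Work

For whitened inputs, exact solutions show that the singular values of the target are learned successively (Saxe et al., 2014; Martin et al., 2026). Gidel et al. (2019) treat nearly commuting covariances. The saddle-to-saddle picture associates each plateau with an increase in rank (Li et al., 2021; Jacot et al., 2021; Zhang et al., 2025). All these accounts give at most $p$ transitions. We know of no earlier example of a fully connected linear network with a superpolynomial number of plateaus. Our steps occur after the predictor has reached full rank, so a count of rank increases does not see them.

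In diagonal linear networks, coordinates can be switched off after they have been learned (Pesme and Flammarion, 2023). The idea of adding one coordinate to make a path repeat itself is due to Klee and Minty (1972), and Mairal and Yu (2012) used it for the Lasso path. We follow this recursive plan. The new difficulty is to obtain the repetition from a smooth gradient flow in which only the data can be chosen.

We use the end-to-end equation of Arora et al. (2018), the time change of Watanabe et al. (2026b) for scalar outputs, and classical singular perturbation theory. The treatment of the escape from the origin is similar to that of Li et al. (2021).

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $|X|_S^2=\operatorname{tr}(XSX^\top)$.

### 2.1 Generative model

Inputs are $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, and labels are $\Theta^*x\in\mathbb R^p$. The covariance has $k$ spikes if
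$$\Sigma=\lambda_{\min}\Big(I+\sum_{i=1}^k\rho_i\mu_i\mu_i^\top\Big)$$
with orthonormal $\mu_i$ and $\lambda_{\min},\rho_i>0$. We use the population loss. It is also the empirical loss of $d$ suitably scaled eigenvectors of $\Sigma$.

### 2.2 Two-layer linear network

The predictor is $\Theta=UW$, where $U\in\mathbb R^{p\times m}$ and $W\in\mathbb R^{m\times d}$. Gradient flow on $\mathcal L=\frac12|\Theta-\Theta^*|_\Sigma^2$ is
$$\dot U=GW^\top,\qquad \dot W=U^\top G,\tag{1}$$
with $G=(\Theta^*-\Theta)\Sigma$. The initial weights are $s(U_0,W_0)$. The entries of $U_0$ and $W_0$ are independent centered Gaussians with fixed positive variances.

### 2.3 Counting phases

Let $0<\varepsilon\le1/4$, and let $\ell$ be nonincreasing on $[0,N+1]$. Its *drops* and its *leak* are
$$D_j=\ell(j-\varepsilon)-\ell(j+\varepsilon)\quad(1\le j\le N),\qquad R=\ell(0)-\ell(N+1)-\sum_jD_j.$$
We call $\ell$ an **$(N,\varepsilon)$-staircase** if
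$$R<\varepsilon\min_jD_j.$$
Thus the decrease over all plateaus together is a small fraction of the smallest drop.

## 3 Number of Learning Phases under the Multi-Spike Model

### 3.1 Scalar Output

Let $p=1$ and $\Theta^*=\beta^\top\ne0$. Written for a general covariance, the reduced system of Watanabe et al. (2026a) is
$$\dot w=ag,\qquad a=|w|,\qquad g=\Sigma(\beta-aw),\tag{2}$$
with predictor $aw$. Vanishing initialization corresponds to a nonzero solution with $w\to0$ as $t\to-\infty$.

**Theorem 3.1.** *Let $\Sigma$ have $k$ spikes, and let $\mathcal L$ be the loss along such a solution. Suppose that $t\mapsto\mathcal L(t_0+ht)$ is an $(N,\varepsilon)$-staircase for some $t_0$, some $h>0$, and some $\varepsilon\le1/(17\sqrt{k+1})$. Then $N\le k+1$.*

The proof is in Appendix A. It shows that every sharp step requires a principal direction to become half learned, which each direction does only once.

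### 3.2 Vector Output

**Theorem 3.2.** *Let $p\ge1$, $m\ge p$, $d\ge3p^2$ and $0<\varepsilon\le1/4$. There exist a diagonal covariance with fewer than $3p^2$ spikes, a target $\Theta^*$, a scale $s_0>0$, deterministic times $t_s$, and distinct input coordinates $\pi(1),\dots,\pi(p)$ with the following property. With probability at least $1-\varepsilon$ over $(U_0,W_0)$, for every $0<s\le s_0$:*

1. *The function $t\mapsto\mathcal L(t_s+t)$ is a $(2^p-1,\varepsilon)$-staircase.*
2. *For $1\le i\le p$, $0\le j<2^p$ and $t\in[j+\varepsilon,j+1-\varepsilon]$,*
$$\left|\frac{\Theta_{i,\pi(i)}(t_s+t)}{\Theta^*_{i,\pi(i)}}-\operatorname{bit}_i(j)\right|<\varepsilon,$$
*where $\operatorname{bit}_i(j)$ is the $i$-th least significant binary digit of $j$.*

In particular, $k$ spikes can produce $2^{\Omega(\sqrt k)}$ phases. One coefficient is learned $2^{p-1}$ times, although the data never change and the loss never increases.

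## 4 Construction of the Staircase

### 4.1 Pinned Systems

An input with very large variance is fitted almost immediately and acts as a constraint afterwards. We first work with exact constraints of this kind.

A *pinned system* splits the predictor as $\Theta=[F,X]$ and the first layer as $W=[A,V]$. The pinned columns are held at a matrix $F$ of rank $p$. The free columns have target $X^*$ and positive diagonal covariance $S$. The dynamics are the gradient flow of $\frac12|X-X^*|_S^2$ on the manifold $UA=F$. This is (1) with $G=[\Gamma,g]$, where
$$g=(X^*-X)S,\qquad UU^\top\Gamma+\Gamma A^\top A=-gV^\top A.\tag{3}$$

The balance condition $U^\top U=WW^\top$ is preserved. Under it,
$$\dot\Theta=PG+GQ,\qquad P=(\Theta\Theta^\top)^{1/2},\quad Q=(\Theta^\top\Theta)^{1/2},\tag{4}$$
and $\Gamma$ is the unique matrix for which the pinned columns of $\dot\Theta$ vanish. This vector field is smooth wherever $\Theta$ has rank $p$. It does not depend on the width, so we take $m=p$ until Appendix E.

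A *ground state* is a balanced state with $V=0$. The solution from it is the *ground trajectory*.

We say that a family of trajectories *tracks* a given trajectory on an interval if two conditions hold. Their common entries of $\Theta$ converge uniformly on compact subintervals, and their losses converge pointwise after subtraction of time-independent constants.

We use the following case of Tikhonov's theorem (Tikhonov, 1952; Fenichel, 1979).

**Fact 4.1.** *In (1) or in a pinned system, multiply the variances of some free columns by $M$. Call the flow driven by these columns alone, in time $Mt$, the fast flow. As $M\to\infty$, suppose that the initial states converge to a point whose fast trajectory tends to a state $z^*$ where these columns are fitted and $U$ has rank $p$. Then, uniformly on compact subsets of $t>0$, the solutions converge to the solution from $z^*$ with these columns pinned, and the residual in these columns is $O(1/M)$. The same holds if their targets are perturbed by $O(M^{-2})$.*

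The required exponential stability holds because $G\mapsto UU^\top G+GW^\top W$ and its Schur complements are positive definite. The fast columns contribute $O(1/M)$ to the loss, so the conclusion includes tracking.

In the remainder of this section, $F$ is square, diagonal and positive.

### 4.2 Resetting a Network with One Output

To *control* a pinned system, append a column $w$ to $V$, initially zero. Prescribe the corresponding column of $g$ in (3) to be $\sigma(t)\in\mathbb R^p$. This column is not counted in the loss or in $\Theta$.

**Lemma 4.2 (Reset).** *From any balanced state, there is a control with $3p$ constant pieces and arbitrarily short duration that makes $|V|+|w|$ arbitrarily small.*

The control enlarges one hidden unit, waits until its incoming weights $V$ shrink in compensation, and then removes the enlargement. The proof is in Appendix B.

Next we replace the control by data. Given a system $\mathcal S^+$ with pinned matrix $\operatorname{diag}(F,H)$, obtain $\mathcal S^-$ by deleting the last output and the last pinned column. The *trajectory spliced at $T$* follows the ground trajectory of $\mathcal S^-$, padded with zeros, until time $T$. The last pinned diagonal entry is then set to $H$, and the trajectory continues under $\mathcal S^+$.

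**Lemma 4.3 (Emulation).** *There is an absolute constant $K\ge1$ with the following property. Fix a pinned system $\mathcal S$, times $T,\Delta>0$, and a control*
$$\sigma(t)=\sum_{i=1}^n\sigma_i\mathbf 1[t>t_i],\qquad\sum_i\sigma_i=0,\qquad \tfrac23\Delta\le t_i<\Delta.$$
*There are systems $\mathcal S_b^+$ that extend $\mathcal S$ by one output, one pinned column and $n+1$ free columns. As $b\to\infty$, their trajectories spliced at $T$ track the ground trajectory of $\mathcal S$ controlled by $\sigma(t-T)$, both on $[0,T)$ and on $(T+K\Delta,\infty)$.*

The new output learns its inputs at the times $T+t_i$. Through the constraint on its pinned column, each of these events changes the force on the old weights by $\sigma_i$. The proof is in Appendix C. It must also show that the much larger loss of the new output settles quickly enough to leave the old steps visible.

**Lemma 4.4 (Delay).** *For any $\mathcal S^+$ and $T>0$, there are pinned systems $\mathcal S_M$, with one more column, whose ground trajectories track the spliced trajectory on $[0,T)$ and on $(T,\infty)$ as $M\to\infty$. The entry pinned at $H$ becomes a free entry with target $H$. The loss decrease across any fixed neighborhood of $T$ tends to infinity.*

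The proof is in Appendix D.

### 4.3 Doubling the Number of Plateaus

**Proposition 4.5.** *For every $p$ and $\varepsilon$, there is a pinned system with $(3p^2+5p-4)/2$ columns whose ground trajectory satisfies both conclusions of Theorem 3.2, with $t_s=0$.*

*Proof.* For $p=1$, apply Lemma 4.4 with $T=1$ to the system with one pinned entry and no free columns.

Suppose that $\mathcal S$ works for $p$ with tolerance $\varepsilon/4$. Put $T=2^p$ and choose $\Delta<\varepsilon/(4K)$. Apply Lemma 4.2 to its ground trajectory at time $T+2\Delta/3$. This gives a control with $n=3p+1$ jumps that ends at a time $T+t_n<T+\Delta$.

Balanced states with $V,w\to0$ approach the compact set of ground states. We can therefore make the controlled trajectory after $T+t_n$ as close as desired, for a duration $T$, to a second run of the ground trajectory.

Apply Lemma 4.3 with $b$ large, and then Lemma 4.4 with $M$ large. The resulting loss has $2^p-1$ drops before $T$, an arbitrarily large drop at $T$, and $2^p-1$ drops afterwards. The second run is delayed by $t_n<\varepsilon/4$, so its drops lie inside the windows of radius $\varepsilon$.

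Up to arbitrarily small errors, the new leak is at most twice the old leak, and the smallest drop is at least the old one. This gives a $(2^{p+1}-1,\varepsilon)$-staircase. The old counter entries repeat their values, and the entry with target $H$ supplies the leading bit. We have added $3p+4$ columns, which gives the stated count. ∎

Appendix E removes the constraints and passes to Gaussian initialization, using $p$ further columns. This proves Theorem 3.2.

## 5 Discussion and Conclusion

The two phases of the single-spike model belong to a general bound for scalar outputs. That bound rests on the monotone growth of the weight norm. With several outputs, one output can enlarge and then shrink the hidden units used by the others. Learning can then be undone, and the number of phases is not polynomially bounded in the size of the network.

The construction is a worst case. Its variances and drop heights are extremely unequal, and we give no bound on its condition number. The plateaus are not claimed to lie near saddle points, and training continues after the last one. We use equal singular values of $\Theta^*\Sigma$ to make one task work for all small $s$. For any fixed $s\le s_0$, however, the conclusions persist on an open set of tasks, by continuous dependence.

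We do not know whether $2^p-1$ can be exceeded with polynomially many inputs, or whether $O(p)$ inputs suffice. The maximal number of phases under a bound on the condition number is also open.

## A Scalar Output (Proof of Theorem 3.1)

Equation (2) gives
$$\dot a=w\cdot g,\qquad\dot g=-\Sigma(\dot aw+a^2g),\qquad a^2|g|^2\le-\dot{\mathcal L}\le2a^2|g|^2.\tag{5}$$
Since $g\to\Sigma\beta\ne0$ in the past, the last relation shows that $\tau=\int_{-\infty}^ta^2$ is finite. In this time variable and in an eigenbasis of $\Sigma$,
$$w_i(\tau)=\lambda_i\beta_i\int_0^\tau\frac{e^{-\lambda_ix}}{a(\tau-x)}\,dx.$$
Choose the basis so that $\beta$ has $n\le k+1$ nonzero coordinates, all positive. Discard the other coordinates. Then every $w_i$ is positive.

**Step 1: The norm increases.** At early times $\dot a>0$. Suppose it first vanishes at $\tau$. We have
$$\frac{g_i}{a\lambda_i^2\beta_i}=\int_0^\infty e^{-\lambda_ix}\psi(x)\,dx,\qquad\psi(x)=\frac1{a(\tau)}-\frac{\mathbf 1[x<\tau]}{a(\tau-x)}.$$
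Here $\psi$ is negative on $(0,\tau)$ and positive afterwards. Thus $\int e^{\lambda(\tau-x)}\psi(x)\,dx$ decreases in $\lambda$. Consequently some $\lambda_*$ satisfies $(\lambda_*-\lambda_i)g_i\ge0$ for all $i$. Using $w\cdot g=0$ and $g\ne0$, we obtain
$$\ddot a=a|g|^2+a^2\sum_i(\lambda_*-\lambda_i)w_ig_i>0.$$
This is impossible at the first zero of $\dot a$.

By (5), $g_i$ now decreases strictly whenever it is nonnegative. It therefore takes the value $\lambda_i\beta_i/2$ at most once. Call this event a crossing.

**Step 2: A steep drop requires a crossing.** Suppose $(t_1,t_2)$ contains no crossing. Let $J$ be the larger of the endpoint values of $a|g|$, and take $t\in(t_1,t_2)$.

- If $g_i(t)>\lambda_i\beta_i/2$, then $(ag_i)(t)\le a(t_2)\lambda_i\beta_i\le2(ag_i)(t_2)$.
- If $0<g_i(t)<\lambda_i\beta_i/2$, then $w_i$ increases on $[t_1,t]$ while $aw_i\in[\beta_i/2,\beta_i]$. Hence $a(t)\le2a(t_1)$ and $(ag_i)(t)\le2(ag_i)(t_1)$.

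The positive part of $ag$ thus has norm at most $3J$, and so $\dot a\le3J$. For $h_i=-ag_i$, equation (5) and $-g_i\le\lambda_iaw_i$ give
$$\dot h_i\le\lambda_ia^2(2\dot a-h_i).$$
Therefore $|ag_i|\le6J$ for every $i$. By (5), $|\dot{\mathcal L}|$ is at most $72n$ times its larger endpoint value.

Each of the $N+1$ plateaus of a staircase contains a point with absolute slope at most $2R$. Each drop contains a point with absolute slope greater than $R/(2\varepsilon^2)\ge144nR$. There is consequently a crossing between any two consecutive chosen plateau points. Hence $N\le n$. ∎

## B The Reset (Proof of Lemma 4.2)

Let $\underline f$ be the least diagonal entry of $F$. Balance gives
$$U^\top U=AA^\top+VV^\top+ww^\top,\qquad UU^\top\succeq\underline fI.$$
In particular, $A=U^{-1}F$ is uniformly bounded. Solutions with bounded controls exist for all time, because $\frac d{dt}(|V|^2+|w|^2)\le C(1+|V|^2+|w|^2)$.

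**Step 1: Impulses.** An *impulse* is the time-one flow with constant $\sigma$ and with $g=0$ on the other free columns. It leaves $V$ unchanged. It is gradient ascent for $\sigma\cdot Uw$, so
$$\frac d{dt}(\sigma\cdot Uw)\ge|\dot w|^2=|U^\top\sigma|^2\ge\underline f|\sigma|^2.\tag{6}$$

From any state, some impulse ends at $w=0$. Indeed, by (6), the continuous map $\sigma\mapsto U(1)w(1)$ points outward on a large sphere. It has a zero by Brouwer's theorem.

From $w=0$, an impulse can produce an arbitrarily long $w$ in any prescribed direction. On each sphere $|\sigma|=\text{const}$, the map $\sigma\mapsto w(1)/|w(1)|$ is well defined by (6). It is continuous and odd, so it is onto by Borsuk's theorem. Equation (6) and balance show that $|w(1)|\to\infty$ as $|\sigma|\to\infty$.

**Step 2: Erasing a row of $V$.** Use an impulse to reach $w=\Omega e_i$ with $\Omega$ large. Then set $\sigma=0$ for a duration $L/\Omega^2$. The vector $w$ stays constant, and in the time $\tau=\Omega^2t$,
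$$\frac{dV}{d\tau}=\Omega^{-2}(U^\top X^*-U^\top UV)S=-e_ie_i^\top VS+O(\Omega^{-1})$$
on bounded sets of $V$. As $\Omega\to\infty$, row $i$ of $V$ is multiplied by $e^{-LS}$, and the other rows are unchanged. A second impulse restores $w=0$.

Doing this for $i=1,\dots,p$ replaces $V$ by $Ve^{-LS}+o(1)$. Choose $L$ large, and then take each $\Omega$ large. Finally, replace each impulse by the control $\sigma/h$ for a duration $h$. The effect of $g$ during these intervals vanishes as $h\to0$. ∎

## C Generating the Control (Proof of Lemma 4.3)

The new output has target zero on the old columns. Add free columns $i=0,\dots,n$ with variances $\lambda_i/H$. Their targets are $Hy_i$ for the new output and $H\kappa_i/\lambda_i\in\mathbb R^p$ for the old outputs, where
$$(\lambda_0,y_0,\kappa_0)=(be^{-2b\Delta},e^{2b\Delta},0),\qquad(\lambda_i,y_i,\kappa_i)=(be^{-2bt_i},b,-\sigma_i/b)\quad(i\ge1).$$
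We will take $H=e^{K_0b\Delta}$ for an absolute constant $K_0$.

In $\mathcal S_b^-$, the gradient on the new columns is $O(1/b)$ on bounded sets. This proves tracking before $T$. The weights on these columns satisfy $V'=O(1/b)$ and $V'_0=0$.

From now on, measure time from $T$ and fix a finite horizon. Constants $C$ may depend on this horizon, on $\mathcal S$ and on $\sigma$, but not on $b$ or $H$. All estimates are for large $b$.

**Step 1: The new output in isolation.** Write its weights as $\sqrt H\alpha$ and $\sqrt H\omega$, with $\omega=(1/\alpha,\nu)$. They start at $\alpha=1$, $\nu=0$ and satisfy
$$\dot\alpha=\gamma\cdot\omega,\qquad\dot\omega=\alpha\gamma,\qquad\alpha^2=\alpha^{-2}+|\nu|^2.$$
The entries of $\gamma$ are $\gamma_*=-\dot\alpha/\alpha^3$ on the pinned column and $\gamma_i=\lambda_i(y_i-\alpha\nu_i)$ on the free columns.

We have $\nu_i\ge0$ and $\frac d{dt}\nu_i^2\le\lambda_iy_i^2/2$. Thus $\nu_i=o(1)$ for $i\ge1$, and
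$$\max(1,\nu_0^2)\le\alpha^2\le\nu_0^2+2.$$
Also $\nu_0^2\le y_0$, so $|\gamma_0|\le b$.

The inequality $\dot\nu_0\le b(\nu_0+2)$ gives $\alpha\le2e^{bt}$. For $t\le\Delta-1/b$ it follows that
$$\dot\nu_0\ge b\max(1,\nu_0)\big(1-4e^{2b(t-\Delta)}\big).$$
Afterwards, $\nu_0$ can decrease only if $\nu_0^2>y_0-2$. Hence, with absolute constants,
$$\alpha(t)\asymp e^{b\min(t,\Delta)}.\tag{7}$$

For $i\ge1$, the learned fraction $\phi_i=\alpha\nu_i/b$ satisfies
$$\dot\phi_i=\lambda_i\alpha^2(1-\phi_i)+\phi_i\dot\alpha/\alpha,\qquad\phi_i\le\lambda_i\alpha\int_0^t\alpha.$$
As long as all $\phi_i\le b$, we have $|\dot\alpha|\le|\dot\nu|\le2b\alpha$. By (7), $\phi_i$ is bounded until a time $t_i+O(1/b)$ after which $\lambda_i\alpha^2\ge4b$. From then on it decreases whenever it exceeds $2$. It is therefore bounded throughout.

Moreover, $\lambda_i\alpha^2/b$ tends to zero before $t_i$ and to infinity after $t_i$. With $\zeta=e^{-4b\Delta/3}$, we conclude that
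$$\phi_i(t)\to\mathbf 1[t>t_i]\quad(t\ne t_i),\qquad\phi_i\le C\min(1,\alpha^2\zeta),\qquad|\gamma_i|\le Cb^2\zeta.\tag{8}$$

The loss of this output is $H\ell_1$, where $\ell_1=\sum_{i=0}^n\gamma_i^2/(2\lambda_i)$. It satisfies $\dot\ell_1\le-|\dot\nu|^2\le-2\lambda_0\alpha^2\ell_1$. For an absolute $c>0$, this gives
$$\ell_1(t)\le be^{2b\Delta}e^{-cb(t-\Delta)}\quad(t\ge\Delta),\qquad\int|\gamma|\,dt\le b\Delta+C.\tag{9}$$
For the integral, use $\gamma_0^2\le2\lambda_0\ell_1$ after $\Delta$, and $|\gamma_*|\le2b/\alpha^2$ throughout.

**Step 2: An auxiliary system for the old outputs.** Put
$$W_o=[A,V],\quad W_n=[w,V'],\quad G_o=[\Gamma,g],\quad G_n=[\sigma^b,\kappa],\quad\sigma^b=\sum_{i\ge1}\sigma_i\phi_i.$$
Here $\kappa$ has columns $\kappa_i$. Since $\sigma^b=-\alpha\kappa\nu$, we have $G_n\omega=0$. Consider
$$\dot U=G_oW_o^\top+G_nW_n^\top,\quad\dot W_o=U^\top G_o,\quad\dot W_n=U^\top G_n+u\gamma^\top,\quad\dot u=W_n\gamma.\tag{10}$$
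Take $g=(X^*-UV)S$ and choose $\Gamma$ to preserve $UA=F$. Start from the state reached by $\mathcal S_b^-$, with $w=u=0$.

Let $\bar w=\int_0^tU^\top\sigma^b$. Stop if $|V'|=1$ or if $(U,A,V,\bar w)$ leaves a fixed compact neighborhood of the controlled trajectory. Until then, (7) and (8) give $|\bar w|\le C\alpha^2\zeta$. Since $\kappa_0=0$, the vector $\psi=(u,w-\bar w,V'_0)$ satisfies
$$|\dot\psi|\le|\gamma||\psi|+|\gamma_*||\bar w|+\sum_{i\ge1}|\gamma_i|\le|\gamma||\psi|+Cb^2\zeta.$$
As $\psi(0)=0$, (9) yields $|\psi|\le Cb^2e^{-b\Delta/3}$. Equation (10) then gives $V'=O(1/b)$.

Thus $(U,A,V,\bar w)$ solves the system controlled by $\sigma^b$, up to a uniformly vanishing error. By (8), $\sigma^b$ is bounded and converges to $\sigma$ in $L^1$. Grönwall's inequality gives uniform convergence to the controlled trajectory, so stopping never occurs.

**Step 3: An approximate solution of the full system.** Write $E$ for a bound $e^{C_0b\Delta}$, where $C_0$ is absolute, is independent of $K_0$, and may increase from line to line. Set $\chi=-\alpha Uw$ and
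$$\tilde U=\begin{pmatrix}U&\chi/\sqrt H\\0&\sqrt H\alpha\end{pmatrix}Y,\quad
\tilde W=Y^{-1}\begin{pmatrix}W_o&W_n\\0&\sqrt H\omega^\top\end{pmatrix},\quad
Y=\begin{pmatrix}I&0\\u^\top/(\sqrt H\alpha)&1\end{pmatrix}.$$
Their product is
$$\tilde\Theta=\begin{pmatrix}UW_o&UW_n+\chi\omega^\top\\0&H\alpha\omega^\top\end{pmatrix}.\tag{11}$$
Hence $\tilde z=(\tilde U,\tilde W)$ satisfies all the constraints exactly. It also has the initial value of the true solution $z$.

Up to errors at most $E/\sqrt H$ in value and time derivative, $\tilde z$ equals
$$\begin{pmatrix}U&0\\u^\top&\sqrt H\alpha\end{pmatrix},\qquad\begin{pmatrix}W_o&W_n\\0&\sqrt H\omega^\top\end{pmatrix}.$$
By (10) and $G_n\omega=0$, this pair solves (1) exactly with
$$\hat G=\begin{pmatrix}G_o&G_n\\0&\gamma^\top\end{pmatrix}.$$
By (11), the free columns of $\hat G$ differ from those of the true $G(\tilde z)$ by at most $E/H$.

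The pinned vector field is the orthogonal projection of the unconstrained field onto the constraint manifold, and $\dot{\tilde z}$ is tangent to that manifold. The defect $\varrho$ of $\tilde z$ in the pinned equation therefore satisfies $|\varrho|\le E/\sqrt H$. The normal component obeys the same bound. Since $|\tilde U^{-1}|\le E$, it follows that $|G(\tilde z)-\hat G|\le E/\sqrt H$.

**Step 4: Stability.** In this step, all matrices refer to the full system. Let $\delta=z-\tilde z$ and
$$\xi=A^{-1}V=\operatorname{diag}(F,H)^{-1}X.$$
Diagonalizing (3) gives
$$\Gamma=-\varphi(\mathcal D)(g\xi^\top),\qquad\varphi(x)=\frac1{1+e^x},\qquad\mathcal D(Z)=\log(UU^\top)Z-Z\log(A^\top A).$$

The function $\varphi$ is bounded and Lipschitz, so it acts in a Frobenius-Lipschitz way on symmetric operators. The derivative of $U\mapsto\log(UU^\top)$ has norm $O(|U^{-1}|)$. Indeed, in singular bases, with singular values $s_i$, its entries are
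$$\frac{\log s_i^2-\log s_j^2}{s_i^2-s_j^2}\,(s_j\,dU_{ij}+s_i\,dU_{ji}).$$
The same applies to $A$.

The matrices $\tilde U^{-1},\tilde A^{-1},\tilde\xi,\tilde g$ have norms at most $E$, and $\delta\xi=A^{-1}(\delta V-\delta A\,\tilde\xi)$. Thus, while $|\delta|\le1/E$,
$$|\delta\xi|\le E|\delta|,\qquad|G(z)-G(\tilde z)|\le E(|\delta X|_S+|\delta|).\tag{12}$$

Both trajectories have the same pinned columns. Expanding (1) gives the identity
$$\frac12\frac d{dt}|\delta|^2=-|\delta X|_S^2+\langle G(z)+G(\tilde z),\delta U\,\delta W\rangle-\langle\varrho,\delta\rangle.$$
Use (12), $|\hat G|\le|\gamma|+C$ and Young's inequality. For $K_0$ large, and while $|\delta|\le1/E$, we obtain
$$\frac d{dt}|\delta|^2+|\delta X|_S^2\le(2|\gamma|+C)|\delta|^2+E/H.$$
By (9) and Grönwall's inequality,
$$\sup|\delta|^2+\int|\delta X|_S^2\,dt\le E/H.\tag{13}$$

A sufficiently large absolute $K_0$ closes the bootstrap and makes both (13) and $\delta\xi$ tend to zero. The old rows of $\delta X$ are $F$ times those of $\delta\xi$, so they tend to zero uniformly. With Step 2, this proves convergence of the old predictor entries.

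**Step 5: The total loss.** By (9), there is an absolute $K\ge1$ such that $H\ell_1\to0$ uniformly for $t\ge K\Delta$. Expanding the loss of (11) gives
$$\mathcal L(\tilde z)=C_b+\mathcal L_{\mathcal S}(UV)+H\ell_1-\langle\kappa,UV'\rangle-\sigma^b\cdot Uw+O(E/H),$$
where $C_b$ does not depend on time. The last four terms tend to zero boundedly after $K\Delta$. Also,
$$\mathcal L(z)-\mathcal L(\tilde z)=-\langle\tilde g,\delta X\rangle+\tfrac12|\delta X|_S^2.$$
The old rows contribute $o(1)$ to the inner product, because their gradient is bounded. The new row contributes at most $\sqrt{2H\ell_1}\,|\delta X|_S$.

By (13), $\mathcal L(z)-C_b$ converges locally in $L^1$ on $(K\Delta,\infty)$ to the loss of the controlled trajectory. These functions are monotone and their limit is continuous, so they converge pointwise. ∎

## D Delaying an Output (Proof of Lemma 4.4)

Let $e$ denote the last pinned column of $\mathcal S^+$, and also its coordinate vector. Make it free, with variance $M/H$ and target $(0,\dots,0,H)^\top$. Add a column $e'$ pinned at $(0,\dots,0,f)^\top$. We will choose $f\in[e^{-4MT},e^{-MT/2}]$.

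Write the last row of $\Theta$ as $rq^\top$ with $|q|=1$, and the other rows as $\Theta_L$. Initially $r=f$ and $q=e'$. The vector field is $M\mathcal V_1+\mathcal V_0$, where $\mathcal V_1$ is driven by column $e$. Neither field depends on $M$.

**Step 1: Smoothness at $r=0$.** Let $\Pi$ project onto the orthogonal complement of the row space of $\Theta_L$. The vector $q$ vanishes on the columns of the invertible matrix $F$. Hence $h=|\Pi q|>0$, and $q\mapsto v=\Pi q/h$ is a diffeomorphism of spheres.

Gram–Schmidt gives $\Theta=\Xi O$. Here $O$ has orthonormal rows, the last being $v^\top$. The matrix $\Xi$ is lower triangular, and its last row is $r$ times a smooth vector ending in $h$.

For small $r$, the least singular value of $\Xi$ is simple and equals $\det\Xi$ divided by the product of the others. It follows that $P$ and $Q$ in (4) are smooth up to $r=0$, with
$$P=\begin{pmatrix}P_L+O(r^2)&O(r)\\O(r)&rh+O(r^2)\end{pmatrix},\qquad Q=Q_L+rh\,vv^\top+O(r^2).\tag{14}$$
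Here $P_L,Q_L$ are the corresponding matrices for $\Theta_L$.

Consider the equations that make the pinned columns of $PG+GQ$ vanish. The equation in the last row and column $e'$ vanishes identically at $r=0$, so we divide it by $rh$. Write $\gamma^\top$ for the last row of $G$. At $r=0$, the equations successively determine:

1. the multipliers of the upper rows, as in the pinned system formed by those rows alone, with zero in column $e'$;
2. the entries of $\gamma$ on the columns of $F$, through $Q_L\gamma=0$;
3. the remaining entry, through $\gamma_{e'}+(\gamma\cdot v)v_{e'}=0$.

For item 2, a vector in the row space of $\Theta_L$ vanishes if its entries on $F$ vanish. In item 3, the coefficient of $\gamma_{e'}$ is $1+v_{e'}^2$. The linear system is thus invertible, and the multipliers are smooth.

The last row of (4) vanishes at $r=0$, so it is $r$ times a smooth function. Consequently $\mathcal V_0$ and $\mathcal V_1$ are smooth in $(\Theta_L,r,q)$, and their $r$-components are divisible by $r$.

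**Step 2: The fast field.** Let $y_1$ be column $e$ of $\Theta_L$, and let $x$ collect its other free entries. Let $y$ consist of $y_1$ and local coordinates of $q$ centered at $e$.

At $y=0$ the predictor is a direct sum. There $\mathcal V_1$ fixes $x$ and $y$, and gives $r'=2r(1-r/H)$.

At $r=0$ the upper rows evolve autonomously. The $x$-component of $\mathcal V_1$ is even in $y_1$, and hence is $O(|y_1|^2)$. The linearization of its $y_1$-component is $-P_L/H$.

If also $y_1=0$, Step 1 gives
$$\gamma=e-\frac{v_ev_{e'}}{1+v_{e'}^2}\,e'.$$
Projecting the last row of (4) by $\Pi$ and using (14), we find
$$v'=\gamma-(\gamma\cdot v)v,\qquad v_e'\ge1-v_e^2.$$
Thus $q=e$ is exponentially stable and attracts $q=e'$. The linearization $J(x)$ of the fast $y$-equation is block triangular, and all its eigenvalues have negative real part.

**Step 3: The waiting period.** Let $\mathcal V^-$ be the field of $\mathcal S^-$. Restrict $x$ to a compact neighborhood of its ground trajectory on $[0,T+1]$. For $r,|y|\le\eta$, with $\eta<H$ small and fixed,
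$$\begin{aligned}
\dot x&=\mathcal V^-(x)+O(r+|y|+Mr|y|+M|y|^2),\\
\dot y&=M\big(J(x)+O(r+|y|)\big)y+O(1),\\
\dot r&=2Mr\big(1+O(r+|y|+M^{-1})\big).
\end{aligned}$$

At $t_0=\tau/M$, with $\tau$ fixed, $r/f$ is bounded above and below, and $x(t_0)=x(0)+o(1)$. By Step 2, $\limsup_M|y(t_0)|\to0$ as $\tau\to\infty$.

Use the Lyapunov function $y^\top B(x)y$, where $BJ+J^\top B=-I$. For $\eta$ small and $\tau,M$ large, it gives, after $t_0$ and until $r=\eta$,
$$|y(t)|\le C|y(t_0)|e^{-cM(t-t_0)}+C/M,\qquad M\le\dot r/r\le3M.$$
In particular, $\int Mr\,dt\le\eta$. The error in the $x$-equation therefore has integral at most $C|y(t_0)|+o(1)$. Letting $M$ and then $\tau$ tend to infinity shows that $x$ converges uniformly to the ground trajectory of $\mathcal S^-$. This also justifies the restriction on $x$.

The hitting time of $r=\eta$, capped at $T+1$, is continuous in $f$ because the crossing is transverse. It is less than $T$ for $f=e^{-MT/2}$ and greater than $T$ for $f=e^{-4MT}$. Choose $f$ so that it equals $T$.

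For fixed $0<t<T$ we then have $r\le\eta e^{-M(T-t)}$ and $y=O(1/M)$. Column $e$ contributes $MH/2+o(1)$ to the loss, as it does at $t=0$. This proves tracking before $T$.

**Step 4: The transition.** At time $T$, the predictor converges to the direct sum of the state of $\mathcal S^-$ and an entry $\eta$. This matrix has full row rank, and the fast flow carries $\eta$ to $H$. Fact 4.1 gives tracking after $T$; the limiting zero column $e'$ has no effect in (4). The contribution $MH/2$ disappears across $T$, so the drop tends to infinity. ∎

## E Gaussian Initialization (Proof of Theorem 3.2)

Start with the system of Proposition 4.5. Its conclusions are strict inequalities, so they survive a small positive shift $t_0$ of the time origin. After this shift, tracking on $t>0$ preserves them.

**Step 1: Isotropic pinned columns.** Append $p$ columns pinned at $f_0I$. By smoothness of (4), the conclusions persist for small $f_0>0$.

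Now make the columns of $F$ free, with target $F$ and a common large variance. From the ground state, their fast flow decouples into $p$ scalar equations, each converging to its target. By Fact 4.1, the conclusions persist again.

There are now $(3p^2+7p-4)/2\le3p^2$ columns. Pad to dimension $d$ with columns of zero target and the smallest variance already used. These columns remain zero. Denote the free covariance by $S$, and put $B_X=X^*S$.

**Step 2: An unconstrained task.** For large $M$, define
$$\Sigma=\operatorname{diag}(MI/f_0,S),\qquad B=\big[(M^2I-B_XB_X^\top)^{1/2},\,B_X\big],\qquad\Theta^*=B\Sigma^{-1}.$$
This covariance has fewer than $3p^2$ spikes. The first block of $\Theta^*$ is $f_0I+O(M^{-2})$, and $BB^\top=M^2I$.

Use the time $\tau=Mt-\log(1/s)$, and write $z=(U,W)$. The linear part of (1) is symmetric with eigenvalues in $\{1,0,-1\}$. The cubic part has coefficients bounded uniformly in $M$, and its inner product with $z$ is nonpositive. Thus $|z(\tau)|\le e^\tau|(U_0,W_0)|$. Variation of constants gives
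$$z(\tau)=e^\tau(Z,Z^\top B/M)+O(s+e^{3\tau}),\qquad Z=\tfrac12(U_0+BW_0^\top/M).$$

Write $W_0=[A_0,V_0]$. Choose a compact set of initial weights, of probability at least $1-\varepsilon$, on which $U_0+A_0^\top$ has rank $p$. Take any sequence with $s\to0$, $M\to\infty$ and initial weights in this set. A subsequence of the solutions converges locally uniformly in $\tau$ to a solution of
$$U'=(I-UA/f_0)A^\top,\qquad A'=U^\top(I-UA/f_0),\qquad V'=0.$$
This solution equals $e^\tau(Z,[Z^\top,0])+O(e^{3\tau})$ as $\tau\to-\infty$, where $Z$ has rank $p$.

Such a solution is unique. By Grönwall's inequality, a difference $O(e^{3\tau_0})$ at time $\tau_0$ grows by at most $Ce^{-\tau_0}$ up to time zero, and we can let $\tau_0\to-\infty$.

Uniqueness and the symmetry $U\leftrightarrow A^\top$ give $A=U^\top$, and $V=0$ because $V$ is constant. Therefore $U'=(I-UU^\top/f_0)U$. The singular vectors of $U$ are fixed, and its $p$ singular values converge to $\sqrt{f_0}$. The limit is a ground state of the system in Step 1.

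Apply Fact 4.1 from $\tau=0$. The network tracks that ground trajectory, so both conclusions eventually hold along the subsequence, with
$$t_s=\frac{\log(1/s)}M+t_0.$$
The sequence was arbitrary. Hence the conclusions hold throughout the compact set for all sufficiently large $M$ and all sufficiently small $s$. Fixing one such $M$ completes the proof. ∎
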